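# Distributed Detection in Sensor Networks with a Bounded Number of Broadcasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-object detection under a false discovery rate (FDR) constraint in a broadcast network of $m$ limited range sensors, of which an unknown number $m_1$ observe an object. Ermis and Saligrama gave a distributed algorithm that attains the detection power of the centralized Benjamini–Hochberg (BH) procedure with high probability, using a number of messages linear in $m_1$. We show that in their ideal sensing model the cost need not grow at all. Our algorithm controls the FDR at the same level in finite samples, makes every BH discovery with probability at least $1-\eta$, and sends $O(\eta^{-2}\log(2/\eta))$ one-bit messages in expectation, for all $m$ and $m_1$. If the distributions of the $p$ values under the positive hypothesis are only known to be concave, the cost increases by $O(\eta^{-2}\log\log m_1)$. We prove matching lower bounds for both cases, valid for arbitrary interactive protocols. Finally, we show that FDR control is robust to errors in the sensing model.

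## 1 Introduction

When the range of each sensor is small compared with the surveillance area, every sensor faces its own hypothesis test. A common way to control errors across the network is the BH procedure [2], which bounds the FDR by a chosen level $\gamma$. Its threshold depends on all the observations, so the sensors must communicate. In this paper we determine how many messages they need.

The problem was posed in a broadcast model by Ermis and Saligrama [8, 9]. They transform the observations so that the $p$ values have concave distributions. They then raise a threshold step by step, and each sensor broadcasts one bit when the threshold passes its $p$ value. Their main result [8, Lemma 3.11 and Theorem 3.12] states that this controls the FDR and matches the centralized procedure with high probability, at an expected cost of $\max\{k,m_1/(1-\gamma)\}$ bits. Here $k$ is a number of preset tests that governs the failure probability. A related one-bit scheme appears in [19].

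Later work treats star and multihop networks. The nodes exchange $p$ values [18], quantized $p$ values [18, 21], samples of their empirical distributions [16], or estimated null proportions and interval counts [15, 17]. Every node reports in these methods, so with one $p$ value per node they send order $m$ messages or more. To our knowledge, neither a bound sublinear in $m_1$ nor a lower bound has been obtained for the broadcast model.

The linear cost in [8] arises because every sensor that declares an object also transmits. Yet a sensor needs only the threshold in order to decide, and the threshold can be located from a small sample. We show that *a number of broadcasts independent of both the network size and the number of objects suffices to retain all the centralized discoveries with high probability, at the same FDR level.*

More precisely, let $\eta$ be the permitted probability of losing any BH discovery. For small $\eta\ge e^{-m_1}$, the optimal worst-case cost in a large network has order

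$$\min\Big\{m_1,\ \frac{\log(1/\eta)}{\eta^2}\Big\}\qquad\text{or}\qquad \min\Big\{m_1,\ \frac{\log(1/\eta)+\log\log m_1}{\eta^2}\Big\}.$$

The first expression applies when each sensor knows its own distribution under the positive hypothesis, as in [8]. The second applies when only concavity is known. In particular, linear cost is necessary exactly when $\eta$ is of order $\sqrt{\log m_1/m_1}$ or smaller.

Several of our tools are borrowed. Counting with geometrically varying transmission probabilities goes back to [10], and the use of transmission order to save messages appears in [5, 8]. Our search for unknown distributions combines unbounded search [3] with probabilistic bisection [7, 12], and solves a version of the monotone noisy search problem of [11, 13]. The FDR proof combines the monotonicity argument of [4] with the reverse martingale of [20]. The benefit of randomizing under an FDR constraint is studied in [14], and synthetic null samples are used for a different purpose in [15]. The lower bound uses the rectangle property of protocols, as in [1, 6].

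In Section 2 we formulate the problem and state the lower bounds. In Section 3 we develop the algorithm and prove the main result, Theorem 3.6. Section 4 concerns robustness. The longer proofs are in the appendix.

## 2 Setup

Each of $m$ sensors is under the null hypothesis $H_0$ or the positive hypothesis $H_1$. The set of sensors under $H_1$ is fixed and arbitrary, and its size $m_1$ is unknown. The sensors know $m$ and the level $\gamma\in(0,1)$. Unless stated otherwise, constants depend only on $\gamma$, including those in $O(\cdot)$.

### 2.1 Mathematical Modeling

Sensor $s$ holds a $p$ value $P_s$, and these are independent. Under $H_0$, $P_s$ is uniform on $(0,1)$. Under $H_1$ it has a continuous distribution function $F_{1s}$ that is concave on $[0,\infty)$. Concavity is what the domain transformation of [8, 9] provides.

**Known Alternatives:** Sensor $s$ knows its own $F_{1s}$, and need not know that of any other sensor. This is the ideal sensing model of [8].

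**Unknown Alternatives:** The $F_{1s}$ are only known to be concave. An example is a one-sided test for a signal of unknown amplitude in Gaussian noise.

**Broadcast Model:** Time is slotted. In each slot a sensor either broadcasts one bit or stays silent, and all sensors learn the number of broadcasts. The cost $M$ is the total number of broadcasts. These are the conventions of the algorithm in [8]. Sensors may use private randomness, and one of them is designated as sensor 1.

At the end each sensor decides its own hypothesis. We do not require the list of decisions to be delivered to a fusion center.

### 2.2 Formulation and Objective

Let $\mathcal R$ be the set of sensors that declare $H_1$, let $R=|\mathcal R|$, and let $V$ be the number of null sensors in $\mathcal R$. Then $FDR=E\{V/R\}$, with $0/0=0$. Let $\mathcal R_\gamma$ be the set declared by the centralized BH procedure at level $\gamma$, and let $R^*=|\mathcal R_\gamma|$. We wish to minimize $E\{M\}$ subject to

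$$FDR\le\gamma,\qquad \Pr\{\mathcal R\supseteq\mathcal R_\gamma\}\ge1-\eta .$$

Our lower bounds hold under a weaker requirement and for stronger protocols. These protocols may use shared randomness, any number of slots, and messages of any finite length that identify the sender.

Call such a protocol *$(n,\eta)$-admissible for $F$* if $FDR\le\gamma$ and $\Pr\{R\ge R^*\}\ge1-\eta$ whenever $m_1\le n$ and all $F_{1s}$ equal $F$. Its *cost for $F$* is the largest value of $E\{M\}$ over these configurations.

**Theorem 2.1** *There are constants $c,\eta_0,n_0>0$ such that a) and b) below hold for $n\ge n_0$, $m\ge n^2$ and $0<\eta\le\eta_0$.*

**a)** *There is a concave $F$ for which every $(n,\eta)$-admissible protocol has cost at least $c\min\{n,\ \eta^{-2}\log(1/\eta)\}$.*

**b)** *A protocol that is $(n,\eta)$-admissible for all concave $F$ has, for some such $F$, cost at least $c\min\{n,\ \eta^{-2}(\log(1/\eta)+\log\log n)\}$.*

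**c)** *For each fixed $\eta<1-\gamma$, statement b) holds with the bound $c\log\log n$, where $c$ and $n_0$ now also depend on $\eta$.*

Proof: See appendix. ∎

The range in c) cannot be enlarged. For $\eta\ge1-\gamma$ it is admissible for sensor 1 to tell everyone to declare $H_1$ with probability $\gamma$.

## 3 FDR Control and Threshold Location

**BH procedure:** Put $X_s=mP_s/\gamma$. For real $k\ge 0$, let $N(k)$ be the number of sensors with $X_s\le k$, and let $V(k)$ be the number of null sensors among them. Then $R^*$ is the largest integer $j\ge 0$ with $N(j)\ge j$, and $\mathcal R_\gamma=\{s:X_s\le R^*\}$. For $k>0$ define

$$\bar N(k)=E\{N(k)\},\qquad \phi(k)=\min\{N(k)/k,1\},\qquad \bar\phi(k)=\min\{\bar N(k)/k,1\}.$$

By concavity, $\bar N(k)/k$ is nonincreasing. Also $\bar N(k)\le m_1+\gamma k$.

We use the following form of Bernstein's inequality. If $Z$ is a sum of independent indicators, $E\{Z\}\le a$ and $0<x\le1$, then

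$$\Pr\{|Z-E\{Z\}|\ge xa\}\le2e^{-x^2a/3}.\tag{1}$$

**Lemma 3.1** *For $\kappa>0$ and $0<x\le1$, let $\mathcal E(\kappa,x)$ be the event that $|\phi(k)-\bar\phi(k)|\le x$ for all $k\ge\kappa$. It fails with probability at most $(10/x)e^{-x^2\kappa/12}$. On this event, if $k\ge\kappa$ and $\bar\phi(k)<1-x$, then $R^*<k$.*

Proof: See appendix. ∎

**Parameters:** Given $\eta\in(0,1)$, set

$$\alpha=\frac{1-\gamma}4,\qquad \epsilon=\frac{\alpha\eta}{10},\qquad K_0=\Big\lceil\frac{12}{\alpha^2}\log\frac{10}{\alpha\epsilon}\Big\rceil .$$

Let $K$ be the smallest number of the form $2^jK_0$, $j\ge0$, with

$$K\ge\max\Big\{\frac{12}{\epsilon^2}\log\frac{10}\epsilon,\ \frac8{\gamma\epsilon^2}\Big\}.$$

Thus $\epsilon\le1/40$, $K_0=O(\log(2/\eta))$, $K=O(\eta^{-2}\log(2/\eta))$ and $e^{-\epsilon^2K/3}\le(\epsilon/10)^4$. The events $\mathcal E_1=\mathcal E(K_0,\alpha)$ and $\mathcal E_2=\mathcal E(K,\epsilon)$ each fail with probability at most $\epsilon$.

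### 3.1 Counting with Few Messages

**Lemma 3.2** *Suppose each sensor knows whether it belongs to a set $A$, and let $r\ge1$. The network can compute $\min\{|A|,r\}$ exactly in $\lceil\log_2m\rceil+1$ slots. It uses at most $|A|$ messages, and $O(r)$ messages in expectation.*

Proof: Let $H=\lceil\log_2m\rceil$. Each member of $A$ draws a uniform number in $(0,1)$. In slot $h=0,\dots,H$, the members whose number is at most $2^{h-H}$ broadcast, unless they have already done so. The routine stops once the total reaches $r$.

Let $Z_h$ count the members whose number is at most $2^{h-H}$, and let $\mu_h=|A|2^{h-H}$. For $h<H$, the expected number of broadcasts in slot $h+1$ given $Z_h$ is at most $2\mu_h$. The expected cost is therefore at most $1+\sum_h2\mu_h\Pr\{Z_h<r\}$. The terms with $\mu_h\le2r$ sum to at most $8r$. By (1), each other term is at most $4\mu_he^{-\mu_h/12}$. These have a bounded sum because $\mu_h$ doubles with $h$. ∎

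We call this *counting with cap $r$*. It gives two subroutines.

**Truncated BH:** For an integer $\kappa\ge1$, let $B(\kappa)$ be the largest $j\in\{0,\dots,\kappa\}$ with $N(j)\ge j$. It equals $R^*$ whenever $R^*\le\kappa$. To compute it, count $\{s:X_s\le\kappa\}$ with cap $\kappa$. If the cap is reached, then $B(\kappa)=\kappa$. Otherwise each of these sensors broadcasts in slot $\lceil X_s\rceil$ of a new frame, which reveals $N(1),\dots,N(\kappa)$. The expected cost is $O(\kappa)$.

**Sampled Count:** For $1\le r\le k$, each sensor with $X_s\le k$ joins a set $A$ independently with probability $r/k$. The network computes $\hat\phi(k,r)=\min\{|A|,r\}/r$ at expected cost $O(r)$. Conditionally on the $p$ values,

$$E\{\hat\phi(k,r)\}\le N(k)/k,\qquad \Pr\{|\hat\phi(k,r)-\phi(k)|>\epsilon\}\le2e^{-\epsilon^2r/3}.\tag{2}$$

The second bound is (1) when $N(k)\le k$. Otherwise it follows by comparison with the smaller joining probability $r/N(k)$.

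### 3.2 Locating the Crossing

For $k\ge K$ let $\rho(k)=\max\{\bar\phi(k),K/k\}$. Then $\rho(K)=1$, $\rho$ is nonincreasing, and $k\rho(k)$ is nondecreasing. Hence

$$0\le\rho(k)-\rho(ke^y)\le y\qquad(y\ge0).\tag{3}$$

Call $k\ge K$ *good* if $1-12\epsilon\le\rho(k)\le1-2\epsilon$. The good points form an interval. We give two routines that find a good point. Both use the data only through indicators $I\{X_s\le k\}$ with $k\ge K$, which will matter for FDR control.

**Locator for Known Alternatives:** The idea is that one comparison at level $K$, suitably randomized, gives an unbiased estimate of $\bar N(k)/k$ at all higher levels at once.

This routine will only be called when $m\ge(1-2\alpha)K$. Since $\gamma=1-4\alpha$, we then have $t_0:=\gamma K/m\le1-2\alpha$. Let $t_j=\min\{t_0e^{j\epsilon},1\}$ and $k_j=mt_j/\gamma$ for $j=0,\dots,J$, where $J$ is the first index with $t_J=1$. Sensor $s$ computes

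$$w_{sj}=\frac{F_{1s}(t_j)/t_j-1}{F_{1s}(t_0)/t_0-1}\qquad(0/0=0).$$

By concavity these numbers lie in $[0,1]$ and are nonincreasing in $j$, with $w_{sJ}=0$. The sensor draws $J_s\in\{0,\dots,J\}$ with $\Pr\{J_s>j\}=w_{sj}$. It also draws an independent bit $b_s$ that equals 1 with probability $t_0$. Define

$$Z_j'=\#\{s:X_s\le K,\ J_s>j\},\qquad Z_j''=\#\{s:b_s=1,\ J_s\le j\},\qquad Z_j=Z_j'+Z_j''.$$

1. Each sensor with $b_s=1$ broadcasts in slot $J_s$ of a frame. This reveals every $Z''_j$.
2. For $j=J,J-1,\dots,0$, count $\{s:X_s\le K,\ J_s=j+1\}$ with cap $K$. Stop and return $k_j$ as soon as $\max\{Z_j/K,\ K/k_j\}\ge1-7\epsilon$.

If a cap is reached then $Z_j\ge K$, so the stopping condition can always be evaluated. It holds at $j=0$ at the latest.

**Proposition 3.3** *This locator returns a good point with probability at least $1-\epsilon$. For every realization of the $p$ values, its expected cost is $O(K)$.*

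Proof: Step 1 costs $\gamma K$ in expectation. In step 2, the sets counted before the last one contain fewer than $K$ sensors in total. The last count costs $O(K)$ by Lemma 3.2.

A null sensor contributes $t_0w_{sj}+t_0(1-w_{sj})=t_0$ to $E\{Z_j\}$. A sensor under $H_1$ contributes

$$F_{1s}(t_0)w_{sj}+t_0(1-w_{sj})=t_0F_{1s}(t_j)/t_j .$$

Therefore $E\{Z_j\}=K\bar N(k_j)/k_j$.

Let $j^*$ be the largest index with $\rho(k_{j^*})\ge1-3\epsilon$. Since $\rho(k_J)=\max\{\gamma,t_0\}\le1-20\epsilon$, we have $j^*<J$, and (3) gives $\rho(k_{j^*})<1-2\epsilon$. Thus for $j\ge j^*$ we have $E\{Z_j\}<K$ and $\rho(k_j)=\max\{E\{Z_j\}/K,\ K/k_j\}$.

Each $Z'_j$ is a sum of independent indicators, and $Z'_j$ is monotone in $j$. Divide $[0,K]$ into $\lceil1/\epsilon\rceil$ intervals of length at most $\epsilon K$. Group the indices $j\ge j^*$ by the interval containing $E\{Z'_j\}$. If $|Z'_j-E\{Z'_j\}|\le\epsilon K$ at the first and last index of every group, then monotonicity gives $|Z'_j-E\{Z'_j\}|\le2\epsilon K$ for all $j\ge j^*$. The same argument applies to $Z''_j$. By (1), except with probability $(16/\epsilon)e^{-\epsilon^2K/3}\le\epsilon$,

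$$\big|\max\{Z_j/K,\ K/k_j\}-\rho(k_j)\big|\le4\epsilon\qquad\text{for all }j\ge j^*.$$

The stopping condition then holds at $j^*$. So the routine stops at some $j\ge j^*$, and there $1-11\epsilon\le\rho(k_j)<1-2\epsilon$. ∎

**Locator for Unknown Alternatives:** A *probe* at $(k,r)$ computes $\hat\rho=\max\{\hat\phi(k,r),K/k\}$ with fresh randomness. It answers *up* if $\hat\rho>1-4\epsilon$, *down* if $\hat\rho<1-10\epsilon$, and *stay* otherwise.

1. Let $L_i=\epsilon^{-2^i}$. For $i=0,1,\dots$, probe at $(Ke^{L_i},(i+1)K)$ until the answer is down. Let $L$ be the last $L_i$.
2. Start with the uniform density on $[0,L]$, and repeat the following $q=\lceil12\log(L/\epsilon)\rceil$ times. Probe at $(Ke^y,60/\epsilon^2)$, where $y$ is the median of the current density. On up, multiply the density by $3/2$ to the right of $y$ and by $1/2$ to the left. On down, do the reverse. On stay, leave it unchanged.
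3. Return $Ke^y$, where $y$ is a median of the $q$ points used in step 2.

These probes are well defined because $60/\epsilon^2\le K$ and $i+1\le e^{L_i}$. Step 1 terminates because a sample has at most $m$ members.

**Proposition 3.4** *For every realization of the $p$ values in $\mathcal E_2$, this locator returns a good point with probability at least $1-2\epsilon$. Suppose it is run only on an event of probability $p$ that is determined by the $p$ values. Then its expected cost is $O(K+\epsilon^{-2}\log\log(m_1+3))$, and is $O(K\sqrt p)$ if $m_1\le\alpha K$.*

Proof: See appendix. ∎

### 3.3 Distributed Detection

**Sampled BH Algorithm:**

1. For $k=K_0,2K_0,4K_0,\dots,K$, compute $\phi(k)$ by counting with cap $k$. At the first $k$ with $\phi(k)<1-2\alpha$, set $\tau=B(k)$ and go to step 4.
2. If there is no such $k$, run the appropriate locator and call its output $\hat k$.
3. If $\hat k\le2K$, set $\tau=B(2K)$. Otherwise set $\tau=\hat k$, compute a fresh $\hat\phi(\hat k,K)$, and let sensor 1 broadcast a veto with probability $1-\hat\phi(\hat k,K)$.
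4. Independently, sensor 1 broadcasts a veto with probability $\epsilon$. If there has been no veto, the sensors with $X_s\le\tau$ declare $H_1$. All other decisions are $H_0$.

The threshold $\tau$ need not be monotone in the $p$ values, nor a reverse stopping time, so the usual proofs of FDR control do not apply. The next lemma shows that monotonicity on $[0,K]$ is enough, up to an excess that the veto in step 4 cancels.

**Lemma 3.5** *Let $\gamma',\kappa>0$. Suppose the null $X_s$ are independent and uniform on $[0,m/\gamma']$, and are independent of the other variables on which $\tau\ge0$ depends. Suppose $\tau$ is nonincreasing in each null $X_s$ on $[0,\kappa]$ when all other variables are fixed. Then*

$$E\{V(\tau)/\tau\}\le\gamma'+2\sqrt{\gamma'/\kappa}.$$

Proof: Let $\kappa'=\min\{\kappa,m/\gamma'\}$. Fix a null sensor $s$ and all variables except $u=X_s\in[0,\kappa']$. If nonempty, the set $\{u:\tau\le\kappa'\}$ is an interval with endpoints $u_0$ and $\kappa'$. If nonempty, its subset $\{u:u\le\tau\le\kappa'\}$ is an interval with endpoints $u_0$ and $u_1\le\kappa'$, on which $\tau\ge u_1$ by monotonicity. Hence

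$$\int_0^{\kappa'}\frac{I\{u\le\tau\le\kappa'\}}{\tau}\,du\le1-\frac{u_0}{u_1}\le1-\frac{u_0}{\kappa'}=\int_0^{\kappa'}\frac{I\{\tau\le\kappa'\}}{\kappa'}\,du .$$

The inequality between the two integrals is trivial if the subset has length zero. Averaging over the other variables and summing over null $s$ gives

$$E\{I\{\tau\le\kappa'\}V(\tau)/\tau\}\le E\{I\{\tau\le\kappa'\}V(\kappa')/\kappa'\}.$$

Consequently $E\{V(\tau)/\tau\}\le E\{\sup_{k\ge\kappa'}V(k)/k\}$.

The supremum can be restricted to $k\le m/\gamma'$. On that range $V(k)/k$ is a reverse martingale with mean at most $\gamma'$. Its variance at $\kappa'$ is at most $\gamma'/\kappa$, and is zero if $\kappa'<\kappa$. Doob's $L^2$ inequality for the centered martingale completes the proof. ∎

We can now prove the main result.

**Theorem 3.6** *For all $m$, all configurations of hypotheses and all $\gamma,\eta\in(0,1)$, the sampled BH algorithm has the following properties.*

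**a)** *$FDR\le\gamma$.*

**b)** *With probability at least $1-\eta$, $\ \mathcal R_\gamma\subseteq\mathcal R\subseteq\mathcal R_{(1+\eta)\gamma}$.*

**c)** *There is a constant $C$, depending only on $\gamma$, such that with known alternatives*

$$E\{M\}\le C\min\Big\{m_1+\log\frac2\eta,\ \ \frac{\log(2/\eta)}{\eta^2}\Big\},$$

*and with unknown alternatives*

$$E\{M\}\le C\min\Big\{m_1+\log\frac2\eta,\ \ \frac{\log(2/\eta)+\log\log(m_1+3)}{\eta^2}\Big\}.$$

Proof: **a)** If $\tau$ is a truncated BH value, then $N(\tau)\ge\tau$. Otherwise, given the $p$ values and $\hat k$, the veto in step 3 is avoided with probability at most $N(\tau)/\tau$, by (2). Combining the two cases,

$$FDR\le(1-\epsilon)E\{V(\tau)/\tau\}.\tag{4}$$

Fix the randomness of the locator, and decrease one $X_s$ within $[0,K]$. No count $N(k)$ decreases, so step 1 stops at the same level, at a later level, or not at all. The value $B(\kappa)$ is nondecreasing in $\kappa$ and in the counts. A threshold set in step 3 is at least $B(2K)$. If step 2 was already reached before the change, then $\hat k$ is unchanged, since the locator compares $X_s$ only with levels $k\ge K$. In every case $\tau$ does not decrease.

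Lemma 3.5 and the choice of $K$ now give $FDR\le(1-\epsilon)(1+\epsilon)\gamma\le\gamma$.

**b)** By Propositions 3.3 and 3.4, outside an event of probability $4\epsilon$, both $\mathcal E_1$ and $\mathcal E_2$ hold and $\hat k$ is good if it is computed. Assume this is so.

If step 1 stops at $k$, then $\bar\phi(k)<1-\alpha$. Lemma 3.1 gives $R^*<k$, so $\tau=R^*$. Otherwise $\bar\phi(\hat k)\le1-2\epsilon$, and Lemma 3.1 gives $R^*<\hat k$. If $\hat k\le2K$, then again $\tau=R^*$.

If $\hat k>2K$, then $K/\hat k<1/2$, so $\bar\phi(\hat k)\ge1-12\epsilon$ and $\phi(\hat k)\ge1-13\epsilon$. The $N(\hat k)$ sensors with $X_s\le\hat k$ include $\mathcal R_\gamma$. Their $p$ values are at most

$$\frac{\gamma N(\hat k)}{(1-13\epsilon)m}\le\frac{(1+\eta)\gamma N(\hat k)}m ,$$

so they all belong to $\mathcal R_{(1+\eta)\gamma}$. By (2), the veto in step 3 has conditional probability at most $14\epsilon+2e^{-\epsilon^2K/3}\le15\epsilon$.

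Including step 4, the total failure probability is at most $20\epsilon\le\eta$.

**c)** Level $k$ of step 1 costs $O(k)$ if it is reached, including the computation of $B(k)$. If $k\ge m_1/\alpha$, then $\bar N(k)\le(1-3\alpha)k$, and (1) gives

$$\Pr\{\phi(k)\ge1-2\alpha\}\le2e^{-\alpha^2k/3}.\tag{5}$$

Summing over the levels, step 1 costs $O(\min\{K,\ K_0+m_1\})$ in expectation. Step 4 costs at most one message.

If $m_1\le\alpha K$, then by (5) step 2 is reached with probability $p\le2e^{-\alpha^2K/3}$. With either locator, steps 2 and 3 cost $O(K\sqrt p)=O(1)$.

If $m_1>\alpha K$, these steps cost $O(K)$ with known alternatives and $O(K+\epsilon^{-2}\log\log(m_1+3))$ with unknown alternatives. Both quantities are also $O(m_1)$. Indeed, $\epsilon^{-2}\log\log(m_1+3)$ is $O(K)$ when $m_1\le\epsilon^{-4}$, and is at most $\sqrt{m_1}\log\log(m_1+3)$ otherwise. The bounds follow from the sizes of $K_0$ and $K$. ∎

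**Remark:** For $e^{-n}\le\eta\le\eta_0$, Theorems 2.1 and 3.6 agree up to constant factors in the worst case over $m_1\le n$, in both models.

**Remark:** If $m_1\le\alpha K$, the proof shows that $\mathcal R=\mathcal R_\gamma$ with probability at least $1-3\epsilon$. Taking $\eta$ small thus recovers the exact agreement and linear scaling of [8], up to the constant. For fixed $\gamma$ and $\eta$, the expected number of slots is $O(\log^2m)$. The constants are large and have not been optimized, so the saving over [8] appears only for large $m_1$.

## 4 Robustness and Non-Ideal Sensing

Residual signals from distant objects can perturb the null distributions, and the assumed alternatives may be wrong. The bound obtained for the centralized BH procedure in [8, Lemma 4.1] also holds for the sampled algorithm. The condition below concerns the $p$ values given to the algorithm, after any transformation.

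**Theorem 4.1** *Let the $p$ values be independent. Suppose each null $p$ value has a continuous distribution function $F_{0s}$ with $|F_{0s}(x)-x|\le\xi x$ on $[0,1]$, where $\xi\le1/2$. Let the true alternatives be arbitrary, and let the algorithm use either locator, with any concave nominal $F_{1s}$. Then $FDR\le(1+\xi)\gamma$.*

Proof: Inequality (4) and the monotonicity of $\tau$ did not use the alternatives or the uniformity of the nulls. Put $\gamma'=(1+\xi)\gamma$, and for null $s$ put $X'_s=mF_{0s}(P_s)/\gamma'$. Then $X'_s$ is uniform on $[0,m/\gamma']$, and $X_s$ is almost surely a nondecreasing function of $X'_s$. Moreover,

$$\frac{1-\xi}{1+\xi}X_s\le X'_s\le X_s .$$

So $\tau$ is nonincreasing in $X'_s$ on $[0,\kappa]$, where $\kappa=K(1-\xi)/(1+\xi)$. Also $V(\tau)$ is at most the number of nulls with $X'_s\le\tau$. Since $\gamma'\kappa\ge\gamma K/2\ge4/\epsilon^2$, Lemma 3.5 gives $E\{V(\tau)/\tau\}\le(1+\epsilon)\gamma'$. The result follows from (4). ∎

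## 5 Appendix

**Proof of Lemma 3.1** Let $a(k)=\max\{k,\bar N(k)\}$ and $\kappa_j=\kappa(1+x/4)^j$. We may assume $A:=x^2\kappa/12\ge1$, since otherwise the probability bound is trivial. By (1), the inequalities $|N(\kappa_j)-\bar N(\kappa_j)|\le xa(\kappa_j)/2$ hold for all $j\ge0$, except with probability

$$\sum_{j\ge0}2e^{-A(1+jx/4)}\le2e^{-A}(1+4/x)\le(10/x)e^{-A}.$$

The functions $N$, $\bar N$ and $a$ are nondecreasing. Between consecutive grid points, $\bar N$ and $a$ grow by a factor of at most $1+x/4$. Hence for all $k\ge\kappa$,

$$|N(k)-\bar N(k)|\le\Big(\frac x4+\frac x2\Big(1+\frac x4\Big)\Big)a(k)\le xa(k).$$

Considering the cases $\bar N(k)\le k$ and $\bar N(k)>k$ gives $|\phi(k)-\bar\phi(k)|\le x$.

For the last claim, $\bar\phi$ is nonincreasing. So $\bar\phi(k)<1-x$ implies $\phi<1$ on $[k,\infty)$, and thus $R^*<k$. ∎

**Proof of Proposition 3.4** Fix $p$ values in $\mathcal E_2$. Call a probe *accurate* if $|\hat\rho-\rho(k)|\le2\epsilon$. By (2), given the past, a probe is inaccurate with probability at most $2e^{-\epsilon^2r/3}$.

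All probes in step 1 are accurate except with probability $\sum_i2(\epsilon/10)^{4(i+1)}\le\epsilon$. Suppose they are. Then $\rho(Ke^L)<1-8\epsilon$. Choose $y^*$ with $\rho(Ke^{y^*})=1-7\epsilon$. By (3), the interval $Y=[y^*-\epsilon,y^*+\epsilon]$ lies in $[0,L]$.

Consider an accurate probe at $y$ in step 2. If it answers up, then $\rho(Ke^y)>1-6\epsilon$, so $y$ lies to the left of $Y$. If it answers down, then $\rho(Ke^y)<1-8\epsilon$, so $y$ lies to the right of $Y$. If it answers stay, then $Ke^y$ is good.

Let $u$ be the number of accurate probes in step 2 that answer up or down, and let $v$ be the number of inaccurate probes. The updates preserve total mass. The mass of $Y$ therefore gives

$$\frac{2\epsilon}L\Big(\frac32\Big)^u2^{-v}\le1,\qquad\text{so}\qquad u\le2.5\log(L/\epsilon)+2v .$$

Each probe is inaccurate with conditional probability at most $2e^{-20}\le2^{-24}$. A union bound over subsets of probes gives $\Pr\{v\ge q/12\}\le2^q2^{-2q}\le\epsilon$. If $v<q/12$, then $u+v\le5.5q/12<q/2$. More than half of the probed points are then good. Since the good points form an interval, the median is good.

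We turn to the cost, and no longer condition on the $p$ values. If index $i$ is reached, its probe and a possible step 2 with $L=L_i$ together cost $O(2^iK)$ in conditional expectation. Let $i_1$ be the first index with $Ke^{L_{i_1}}\ge m_1/\alpha$.

Regard the samples for all probes in step 1 as drawn in advance. For $i\ge i_1$, the size of sample $i$ is a sum of independent indicators, with mean at most $(1-3\alpha)(i+1)K\le(1-30\epsilon)(i+1)K$. Since $e^{-L_i}<1-10\epsilon$, inequality (1) shows that this probe fails to answer down with probability at most $2(\epsilon/10)^{4(i+1)}\le16^{-(i+1)}$. So an index $i>i_1$ is reached with probability at most $16^{-i}$, and the expected cost is $O(2^{i_1}K)$.

If $i_1\ge1$, then $e^{L_{i_1-1}}<m_1/(\alpha K)\le m_1$, so $2^{i_1-1}\log(1/\epsilon)<\log\log m_1$. As $K=O(\epsilon^{-2}\log(1/\epsilon))$, the first cost bound follows.

If $m_1\le\alpha K$, then $i_1=0$. Index $i$ is then reached with probability at most $\min\{p,16^{-i}\}\le4^{-i}\sqrt p$, which gives the second bound. ∎

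**Information in a Transcript:** Let $\Pi$ consist of all the randomness of a protocol, together with the slot, sender and content of every message. The next lemma bounds the information in $\Pi$, including that carried by silence.

**Lemma 5.1** *Let $\mathsf P=\prod_s\mathsf P_s$ and $\mathsf Q=\prod_s\mathsf Q_s$ be laws of the inputs with $d\mathsf Q_s/d\mathsf P_s\ge1/\beta$ and $|d\mathsf Q_s/d\mathsf P_s-1|\le\delta$. Consider a protocol that sends finitely many messages. Under either law the inputs are conditionally independent given $\Pi$, and*

$$KL(\mathsf P^\Pi\,\|\,\mathsf Q^\Pi)\le2\beta\delta^2E_{\mathsf P}\{M\}.$$

Proof: Condition on the randomness, whose law is the same in both cases. There are then countably many transcripts. The inputs that produce a transcript $z$ form a product set $\prod_sA_s(z)$, where $A_s(z)$ contains the values for which sensor $s$ would act as recorded in $z$. This proves conditional independence. It also shows that the divergence equals

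$$\sum_sE_{\mathsf P}\Big\{\log\frac{\mathsf P_s(A_s(\Pi))}{\mathsf Q_s(A_s(\Pi))}\Big\}.$$

Fix $s$ and the other inputs. As the input of $s$ varies, the sets $A_s(\Pi)$ partition its range. The conditional value of term $s$ is the divergence between $\mathsf P_s$ and $\mathsf Q_s$ on this partition. It is at most

$$\sum_A\frac{(\mathsf P_s(A)-\mathsf Q_s(A))^2}{\mathsf Q_s(A)}.$$

Let $w$ be the conditional probability under $\mathsf P$ that $s$ ever broadcasts. The cells on which it does so contribute at most $\beta\delta^2w$. All inputs for which $s$ stays silent give the same transcript, so they form at most one cell $A$. Comparing the two measures on $A$ and on its complement gives $|\mathsf P_s(A)-\mathsf Q_s(A)|\le\delta\min\{w,1-w\}$. Since $\mathsf Q_s(A)\ge(1-w)/\beta$, this cell also contributes at most $\beta\delta^2w$. Averaging and summing over $s$ proves the lemma. ∎

**Proof of Theorem 2.1** We construct instances on which an admissible protocol must reveal the scale of the BH threshold. We use parameters

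$$n^{-1/2}\le\sigma\le1/8,\qquad 0<\Delta\le1-\gamma,\qquad \Lambda\ge4,$$

to be chosen below. Put $k_1=\lceil4\sigma^{-2}\log(2/\sigma)\rceil$, $\beta=6/\gamma$ and $D=\lceil4\Lambda\beta^2\rceil$.

*Step 1: random configurations.* A *profile* is a nonzero, nonincreasing step function $g:(0,m/\gamma]\to[0,2]$ that vanishes beyond $n/4$. Given a profile, place each sensor under $H_1$ independently with probability $\pi=m^{-1}\int g\le1/(2n)$. Under $H_1$, let $X_s$ have density $g/\int g$. This defines a concave $F$.

The $X_s$ are then independent with density $\lambda/m$, where

$$\lambda=\nu+g,\qquad \nu=\gamma(1-\pi).$$

Since $\gamma/2\le\lambda\le3$, the marginal densities for any two profiles differ by a factor of at most $\beta$. By (1), $\Pr\{m_1>n\}\le\zeta:=2e^{-n/6}$.

Let $M_0$ be the largest cost of the protocol for the distributions $F$ used below. We may assume $M_0\le n$. Split each slot into $m$ slots, one per sensor, and abort with no declarations once $n^3$ messages have been sent. On a configuration with $m_1\le n$ this happens with probability at most $n^{-2}$. For large $n$, the modified protocol therefore satisfies, under each profile used,

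$$E\{M\}\le M_0+1,\qquad FDR\le\gamma+\zeta\le(1+\sigma)\nu,\qquad \Pr\{R<R^*\}\le\eta+\sigma .$$

Suppose $\lambda\ge1+\sigma$ on $(0,k]$ for an integer $k\ge k_1$. Applying (1) to a binomial variable of mean $(1+\sigma)k$ gives $\Pr\{N(k)<k\}\le2e^{-\sigma^2k/4}\le\sigma$. Since $N(k)\ge k$ implies $R^*\ge k$,

$$\Pr\{R<k\}\le\eta+2\sigma.\tag{6}$$

*Step 2: the FDR constraint limits $R$.* For integers $k_1\le k\le k'\le n/4$, let $g_{k,k'}$ equal $1+2\sigma-\gamma$ on $(0,k]$, equal $1-\Delta-\gamma$ on $(k,k']$, and vanish elsewhere. For this profile, $1+\sigma\le\lambda\le1+2\sigma$ on $(0,k]$, and $\lambda\le1-\Delta$ beyond $k$.

Given all inputs and all protocol randomness, sensor $s$ is null with probability $\nu/\lambda(X_s)$. Hence

$$FDR=\nu\,E\Big\{\frac1R\sum_{s\in\mathcal R}\frac1{\lambda(X_s)}\Big\}.$$

Every summand is at least $1-2\sigma$, and those with $X_s>k$ are at least $1+\Delta/(1-\Delta)$. Let $x=\Pr\{R\ge\Lambda k,\ N(k)\le2k\}$. On this event, a fraction at least $1-2/\Lambda$ of the declared sensors have $X_s>k$. Using (6),

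$$1+\sigma\ge(1-2\sigma)(1-\eta-2\sigma)+x\Big(1-\frac2\Lambda\Big)\frac\Delta{1-\Delta}.$$

It follows that

$$x\le x_0:=\frac{(\eta+5\sigma)(1-\Delta)}{(1-2/\Lambda)\Delta}.$$

Chebyshev's inequality gives $\Pr\{N(k)>2k\}\le3/k\le\sigma$. Therefore $\Pr\{k\le R<\Lambda k\}\ge1-\eta-3\sigma-x_0$.

*Step 3: the transcript determines the scale of $R$.* For the law $\mathsf P$ given by a profile, let $\mu_{\mathsf P}=E_{\mathsf P}\{R\mid\Pi\}$. Given $\Pi$, each decision depends only on the input of that sensor. By Lemma 5.1, $R$ is then a sum of independent indicators, with variance at most $\mu_{\mathsf P}$. Chebyshev's inequality gives

$$\mathsf P\{R\ge k,\ \mu_{\mathsf P}<k/2\}\le2/k,\qquad \mathsf P\{R<\Lambda k,\ \mu_{\mathsf P}\ge2\Lambda k\}\le2/k.\tag{7}$$

Since $4/k\le\sigma$, the law $\mathsf P$ given by $g_{k,k'}$ satisfies

$$\mathsf P\{k/2\le\mu_{\mathsf P}<2\Lambda k\}\ge y:=1-\eta-4\sigma-x_0.\tag{8}$$

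For any two profiles, the laws of $X_s$ conditioned on $A_s(\Pi)$ differ by a factor of at most $\beta^2$. Thus, as functions of $\Pi$,

$$\mu_{\mathsf Q}\le\beta^2\mu_{\mathsf P}.\tag{9}$$

We will also use the data processing bound, valid for any event $G$ determined by $\Pi$:

$$KL(\mathsf P^\Pi\|\mathsf Q^\Pi)\ge\mathsf P(G)\log(1/\mathsf Q(G))-\log2.\tag{10}$$

For parts a) and b), take $\sigma=\eta$, $\Delta=48\eta$ and $\Lambda=4$. If $\eta_0$ is small enough, then $\Delta<1-\gamma$, $x_0\le1/4$ and $y\ge1/2$.

*Part a).* Suppose first that $4Dk_1\le n$, which implies $\sigma\ge n^{-1/2}$. Let $\mathsf P$ be given by $g=g_{k_1,Dk_1}$, and let $\mathsf Q$ be given by $\theta g$, where

$$\theta=\frac{1+2\eta-\gamma}{1-48\eta-\gamma}=1+O(\eta).$$

For small $\eta_0$, $\theta g$ is a profile. The two profiles define the same $F$.

Let $G=\{\mu_{\mathsf Q}<Dk_1/2\}$. Under $\mathsf Q$ we have $\lambda\ge1+\sigma$ on $(0,Dk_1]$, so (6) and (7) give $\mathsf Q(G)\le4\eta$. By (8) and (9), $\mathsf P(G)\ge1/2$. The marginal likelihood ratio is $1+O(\eta)$, so Lemma 5.1 and (10) give

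$$\tfrac12\log\frac1{4\eta}-\log2\le O(\eta^2)(M_0+1).$$

For small $\eta_0$ this yields $M_0\ge c\eta^{-2}\log(1/\eta)$.

If instead $4Dk_1>n$, then for large $n_0$ there is $\eta'\in(\eta,\eta_0]$ whose value of $k_1$ is $\lfloor n/(4D)\rfloor$. A protocol admissible for $\eta$ is admissible for $\eta'$. The bound for $\eta'$ has order $n$.

*Part b).* If $\eta<1/\log n$, then $\log\log n<\log(1/\eta)$, and a) suffices. Otherwise let $k_j=D^{j-1}k_1$ for $j=1,\dots,\ell$, where $\ell$ is maximal subject to $k_\ell\le n/4$. Since $k_1$ is at most polylogarithmic in $n$, $\ell$ has order $\log n$.

Let $\mathsf P^{(j)}$ be given by $g_{k_j,k_\ell}$, and let

$$G_j=\{k_j/2\le\mu_{\mathsf P^{(j)}}<2\Lambda k_j\}.$$

By (9) and the choice of $D$, these events are disjoint. So $\mathsf P^{(1)}(G_j)\le1/\ell$ for some $j$, while $\mathsf P^{(j)}(G_j)\ge y$ by (8). The two functions $\lambda$ differ by at most $2\sigma+\Delta+1/n$. Lemma 5.1 and (10) give

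$$y\log\ell-\log2\le O\big((\sigma+\Delta)^2\big)(M_0+1).\tag{11}$$

Hence $M_0\ge c\eta^{-2}\log\log n$. Together with a), this proves b) after decreasing $c$.

*Part c).* Take $\Delta=1-\gamma$. As $\sigma\to0$ and $\Lambda\to\infty$, $y$ tends to $1-\eta/(1-\gamma)>0$. Fix $\sigma$ and $\Lambda$, depending on $\gamma$ and $\eta$, so that $y>0$. The construction of b) again has $\ell$ of order $\log n$, and (11) gives $M_0\ge c\log\log n$. ∎

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 2004.

[2] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57, 1995.

[3] J. L. Bentley and A. C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5, 1976.

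[4] G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2, 2008.

[5] R. S. Blum and B. M. Sadler. Energy efficient signal detection in sensor networks using ordered transmissions. *IEEE Transactions on Signal Processing*, 56, 2008.

[6] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *ACM Symposium on Theory of Computing*, 2016.

[7] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10, 1974.

[8] E. B. Ermis and V. Saligrama. Distributed detection in sensor networks with limited range sensors. arXiv preprint, January 2007.

[9] E. B. Ermis and V. Saligrama. Distributed detection in sensor networks with limited range multimodal sensors. *IEEE Transactions on Signal Processing*, 58, 2010. arXiv:0809.1900.

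[10] A. G. Greenberg, P. Flajolet, and R. E. Ladner. Estimating the multiplicities of conflicts to speed their resolution in multiple access channels. *Journal of the ACM*, 34, 1987.

[11] L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

[12] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9, 1963.

[13] R. M. Karp and R. Kleinberg. Noisy binary search and its applications. In *ACM-SIAM Symposium on Discrete Algorithms*, 2007.

[14] Y. Nie and Y. Wu. Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.

[15] M. Pournaderi. Finite-sample FDR control for greedy aggregation over networks. arXiv:2609.14170, 2026.

[16] M. Pournaderi and Y. Xiang. Sample-and-forward: Communication-efficient control of the false discovery rate in networks. arXiv:2210.02555, 2022.

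[17] M. Pournaderi and Y. Xiang. On large-scale multiple testing over networks: An asymptotic approach. arXiv:2211.16059, 2022.

[18] A. Ramdas, J. Chen, M. J. Wainwright, and M. I. Jordan. QuTE: Decentralized multiple testing on sensor networks with false discovery rate control. In *IEEE Conference on Decision and Control*, 2017. Extended version: arXiv:2210.04334.

[19] P. Ray and P. K. Varshney. False discovery rate based sensor decision rules for the network-wide distributed detection problem. *IEEE Transactions on Aerospace and Electronic Systems*, 47, 2011.

[20] J. D. Storey, J. E. Taylor, and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *Journal of the Royal Statistical Society, Series B*, 66, 2004.

[21] Y. Xiang. Distributed false discovery rate control with quantization. In *IEEE International Symposium on Information Theory*, 2019.
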